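\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand\ceil[1]{\lceil#1\rceil}
\newcommand\floor[1]{\lfloor#1\rfloor}
\newcommand\E{\mathbb{E}}
\newcommand\one{\mathbf{1}}
\DeclareMathOperator{\comp}{comp}

\title{Sharp worst-case evasion bounds for unknown probabilistic adversaries on connected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A cop walks on a connected graph with $n \geq 3$ vertices. On every turn, an invisible gambler draws a vertex from a fixed distribution that the cop does not know. How likely is she to catch him within $xn$ turns?

Geneson, Quines, Slettnes, and Tsai asked this question. We find the worst case over all graphs, asymptotically for fixed $x$. If $x \geq 2$, then from any starting vertex the cop can hold the probability of evasion to $W(e^{1-x})$, where $W$ is the Lambert function, and the star shows that this is sharp. If $x \leq 2$ and her starting vertex is secret, then the sharp bound on the probability of capture is $(0.3607\ldots)x$. We also characterize the extremal graphs for $x>2$. Finally, if one strategy must serve for all deadlines, then the best worst-case bound on evasion is $\exp(-x+(0.568\ldots+o(1))\sqrt{x})$, where first $n\to\infty$ and then $x\to\infty$. The star is again extremal.
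\end{abstract}

\section{Introduction}

Komarov and Winkler \cite{KW} introduced the gambler as a variant of the robber in graph pursuit \cite{NW}. The game is played on a connected graph $G$ with $n$ vertices. The gambler fixes a probability distribution $p$ on $V(G)$ and occupies an independent sample from $p$ on each turn. At the same time the cop moves along an edge or stays where she is, and she wins when they share a vertex. The cop models an anti-incursion program that scans linked ports for an enemy packet. We consider the unknown gambler, whose distribution is hidden from her.

The expected capture time is exactly $n$ when $p$ is known \cite{KW}. For the unknown gambler, Komarov and Winkler obtained a bound of about $1.97n$ and conjectured that the star is the worst case. Geneson \cite{G} lowered the bound to about $1.95n$. Both proofs rest on the probability that the gambler evades a single search. In \cite{G}, a search of $xn$ turns with $x=2.72912$ is shown to fail with probability at most $e^{1-x}$.

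This raises the question of how good a search of a given length can be. Geneson, Quines, Slettnes, and Tsai \cite[Section 5]{GQST} asked for the maximum probability of capture within a given number of turns. They noted that no bounds were known, even for specific families of graphs, although there is an algorithm for the known gambler \cite{QSTG}. We determine the worst case for the unknown gambler.

The cop learns nothing before capture, so her strategy is a probability distribution on walks $w_1,w_2,\ldots$, where consecutive vertices are equal or adjacent. The gambler knows the strategy but not its random choices. Define
\[
Q(G,t)=\min_{\text{strategies}}\ \max_{p}\ \E\prod_{i=1}^{t}(1-p_{w_i}),
\]
the probability of evasion for $t$ turns under best play. In this definition $w_1$ may be random, and we say that the start is \emph{secret}. If instead a starting vertex is \emph{prescribed}, then $w_1$ must be equal or adjacent to it. Lower bounds on $Q(G,t)$ hold under both rules.

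Throughout the paper $n\geq 3$. The Lambert function is defined for $y>0$ by $W(y)e^{W(y)}=y$, and we let $\omega=W(1/e)=0.27846\ldots$.

\begin{thm}\label{main}
Let $t$ be a positive integer and $x=t/n$.
\begin{enumerate}
\item[(a)] If $t\geq 2n$, then every connected $n$-vertex graph satisfies
\[
Q(G,t)\leq W(e^{1-x}),
\]
and the cop can achieve this bound from any prescribed start. For the $n$-vertex star, $Q(G,t)\geq W(e^{1-x})\,e^{-(2x+2)/(n-2)}$.
\item[(b)] If $t\leq 2n$, then with a secret start every connected $n$-vertex graph satisfies
\[
1-Q(G,t)\geq \frac{1-\omega}{2}\,x.
\]
Some $n$-vertex tree satisfies $1-Q(G,t)\leq (1+O(t^{-1/2}))\frac{1-\omega}{2}x$.
\end{enumerate}
\end{thm}

The next theorem shows which graphs are hard for the cop. Let $\comp(H)$ be the number of components of $H$, and define
\[
\sigma_x(G)=\max_{S\subseteq V(G)}\big(\comp(G-S)-x|S|\big).
\]

\begin{thm}\label{each}
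\begin{enumerate}
\item[(a)] Fix $x>2$, and let $G_n$ be connected $n$-vertex graphs. Then $Q(G_n,\ceil{xn})\to W(e^{1-x})$ if and only if $G_n$ has a vertex cover of size $o(n)$.
\item[(b)] For every connected $n$-vertex graph and every integer $t=xn\geq 2n$,
\[
\ln Q(G,t)=-x+\frac{\sigma_x(G)}{n}+O\Big(\frac1x+\frac xn\Big),
\]
where the implied constant is absolute.
\end{enumerate}
\end{thm}

The algorithm for Theorem \ref{main}(a) uses the deadline. The original game has no deadline, so we also ask for the best tail bound on the capture time that a single strategy can give. Call $c>0$ \emph{achievable} for a sequence $G_n$ of connected $n$-vertex graphs if there are a strategy on each $G_n$ and a number $x_0$ such that
\[
\limsup_{n\to\infty}\ \sup_p\ \Pr(\text{no capture within $xn$ turns})\leq e^{-x+c\sqrt{x}}\qquad\text{for all }x\geq x_0.
\]
Define
\[
\Lambda(z)=\ln\frac{\sinh(z/2)}{z/2},\qquad \gamma=\max_{0<z<4}\sqrt{\frac{(8-2z)\Lambda(z)}{z}}=0.568\ldots.
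\]

\begin{thm}\label{tail}
Every $c>\gamma$ is achievable for every sequence of connected graphs, from any prescribed starts. No $c<\gamma$ is achievable for the stars.
\end{thm}

Thus the star is asymptotically the worst case for every fixed deadline $x\geq2$, and also for the tail of the capture time. These results do not determine the worst expected capture time.

We use several earlier ideas. Depth first search with pauses at the leaves is from \cite{KW}, as is the comparison of a sitting gambler with a uniform gambler on the star. Choosing the pauses with a random set of fixed size is from \cite{G}. Starting a closed walk at a random point is standard in patrolling games \cite{AMP}, and concentrating the number of inspections on two consecutive integers appears in \cite{L}. The main new step is to skip leaves with the same probability that a Poisson variable is zero.

We give the algorithm in Section \ref{alg}, analyze it in Section \ref{ana}, and prove that it is sharp in Section \ref{gam}. Theorems \ref{each} and \ref{tail} are proved in Sections \ref{ind} and \ref{nodead}.

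\section{Deadline Pursuit Algorithm}\label{alg}

Suppose that $t=xn\geq 2n$. Let $q=W(e^{1-x})$ and $\lambda=x-1+q$. Then
\begin{equation}\label{par}
q=e^{-\lambda}\leq\omega,\qquad x=\lambda+1-q,\qquad 1+q\leq\lambda\leq x.
\end{equation}
To explain these numbers, imagine that the cop spends an independent Poisson number of turns with mean $\lambda$ at each vertex. The probability of evasion is then $\prod_v e^{-\lambda p_v}=q$, whatever $p$ is. A leaf costs $\lambda$ turns on average, plus one turn to step back unless it is skipped, for a total of $x$. Our algorithm imitates this with a search of bounded length.

We regard a depth first search of a tree as a cyclic sequence in which each vertex appears as many times as its degree. Let $T$ be a spanning tree of $G$, with $L\geq2$ leaves and $I=n-L\geq 1$ internal vertices. The cop does the following.
\begin{enumerate}
\item She makes a list of $L$ integers with sum $\ceil{\lambda L}$, in which $\floor{qL}$ entries are zero and the others are positive and as equal as possible. She assigns the entries to the leaves in uniformly random order. Let $K_v$ be the entry of leaf $v$.
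\item She makes a list of $I$ nonnegative integers with sum $\ceil{(x-2)I}$ that are as equal as possible. Independently, she assigns them to the internal vertices in uniformly random order. Let $X_u$ be the entry of $u$.
\item She deletes the leaves with $K_v=0$ and performs a depth first search of the remaining tree. She spends $K_v$ turns at each remaining leaf $v$, and $X_u$ extra turns at each internal vertex $u$.
\end{enumerate}

The length of this closed walk is
\[
2(I-1)+(L-\floor{qL})+\ceil{\lambda L}+\ceil{(x-2)I}<xI+(1-q+\lambda)L+1=t+1.
\]
It is therefore at most $t$, and the cop adds pauses to make it exactly $t$. Every vertex of $G$ is equal or adjacent to an internal vertex of $T$, so she can complete the walk in $t$ turns from any prescribed start.

\section{Analysis}\label{ana}

The first lemma is the product inequality for negatively associated variables, applied to a random permutation.

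\begin{lem}[Joag-Dev and Proschan \cite{JP}]\label{na}
Let $(A_1,\ldots,A_m)$ be a uniformly random ordering of a fixed list of real numbers. If $g_1,\ldots,g_m$ are nonnegative and nonincreasing, then $\E\prod_i g_i(A_i)\leq\prod_i\E g_i(A_i)$.
\end{lem}

If $X$ takes values in $\{k,k+1\}$ for an integer $k\geq0$ and has mean $k+f$, then
\begin{equation}\label{two}
\E(1-y)^X=(1-y)^k(1-fy)\leq e^{-y\E X}\qquad(0\leq y\leq1).
\end{equation}
Next we prove a version that allows skipping. We use the convention $0^0=1$.

\begin{lem}\label{bal}
Suppose that $K$ takes values in $\{0,k,k+1\}$ for an integer $k\geq1$. Let $K'$ be a nonnegative integer random variable with $\Pr(K'=0)\geq\Pr(K=0)$ and $\E K'\leq\E K$. Then $\E s^K\leq\E s^{K'}$ for $0\leq s\leq 1$.
\end{lem}

\begin{proof}
Let $\ell$ be the affine function that agrees with $j\mapsto s^j$ at $k$ and $k+1$. It is nonincreasing. By convexity $b=1-\ell(0)\geq0$, and $s^j\geq\ell(j)+b\one_{j=0}$ for all integers $j\geq0$, with equality on $\{0,k,k+1\}$. Hence
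\[
\E s^K=\ell(\E K)+b\Pr(K=0)\leq\ell(\E K')+b\Pr(K'=0)\leq \E s^{K'}.\qedhere
\]
\end{proof}

Let $K$ be the entry of a leaf in the algorithm. Then $\Pr(K=0)\leq q$ and $\E K\geq\lambda$. Taking $K'$ to be Poisson with mean $\lambda$ gives
\begin{equation}\label{poi}
\E s^K\leq e^{-\lambda(1-s)}=qe^{\lambda s}.
\end{equation}
Skipping a leaf also removes a visit to its neighbor. The next lemma controls this effect.

\begin{lem}\label{pair}
If $0\leq y\leq s\leq1$, then $\E\big[s^K(1-y)^{\one_{K>0}}\big]\leq(1-qy)\,qe^{\lambda s}$.
\end{lem}

\begin{proof}
The left side is at most $(1-y)\E s^K+yq$, so it suffices to prove
\begin{equation}\label{goal}
(1-y)\E s^K+yq\leq(1-qy)\,qe^{\lambda s}.
\end{equation}
By \eqref{poi}, the left side of \eqref{goal} is at most $qe^{\lambda s}(1-y(1-e^{-\lambda s}))$. This settles the case $1-e^{-\lambda s}\geq q$.

Now suppose that $1-e^{-\lambda s}<q$. By concavity $1-e^{-\lambda s}\geq(1-q)s$, so $(1-q)s<q$. Both sides of \eqref{goal} are affine in $y$ and the inequality holds at $y=0$, so we may assume that $y=s$.

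Let $\beta=\max(0,2-2q-\lambda)$, and let $K'$ equal $0,1,2$ with probabilities $q$, $\beta$, $1-q-\beta$. Then $\E K'\leq\lambda$. By Lemma \ref{bal}, the left side of \eqref{goal} is at most $q+sh$, where
\[
h=(1-s)\big(\beta+(1-q-\beta)s\big).
\]
We claim that $h\leq q$. If $\beta=0$, then $h\leq(1-q)s<q$. If $\beta>0$, then $1-q-\beta=\lambda-1+q$, and the AM--GM inequality gives $h\leq(1-q)^2/(4(\lambda-1+q))$. So we need
\[
H(q)=4q\big(\ln(1/q)-1+q\big)-(1-q)^2\geq0.
\]
The function $\lambda/(1-e^{-\lambda})$ is increasing and exceeds $2$ at $\lambda=\ln5$, so $\beta>0$ implies $q>1/5$. On $[1/5,1/3]$ we have $H''(q)=6-4/q<0$. Since $H(1/5)>0.007$ and $H(1/3)>0.13$, the claim follows.

Thus the left side of \eqref{goal} is at most $q(1+s)$. On the other side, $\lambda\geq1+q$ and $q^2<1/5$ give
\[
(1-qs)e^{\lambda s}\geq(1-q^2s^2)(1+s+s^2/2)\geq1+s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the cop's bounds in Theorem \ref{main}]
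Suppose that $t\geq2n$. If an internal vertex $u$ has exactly one internal neighbor in $T$, then it also has a leaf neighbor $v$. Choose one such $v$ and pair it with $u$. The pairs are disjoint, and the cop spends at least $1+\one_{K_v>0}+X_u$ turns at $u$.

She spends at least $2+X_u$ turns at every unpaired internal vertex $u$. Indeed, either $u$ has two internal neighbors, or $T$ is a star and $L-\floor{qL}\geq2$ of its leaves remain.

The probability of evasion is therefore at most the expectation of a product of nonnegative nonincreasing functions, each depending on one of the variables $K_v$ or $X_u$. We apply Lemma \ref{na} to each of the two independent lists and group the resulting factors.

An unpaired leaf $v$ contributes at most $e^{-\lambda p_v}$ by \eqref{poi}. An unpaired internal vertex $u$ contributes at most $e^{-xp_u}\leq e^{-\lambda p_u}$ by \eqref{two}. For a pair $u,v$ we have $p_u\leq1-p_v$. By \eqref{two} and Lemma \ref{pair}, the pair contributes
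\begin{align*}
\E(1-p_u)^{1+X_u}\cdot\E\big[(1-p_v)^{K_v}(1-p_u)^{\one_{K_v>0}}\big]
&\leq e^{-(x-1)p_u}\,e^{-qp_u}\,e^{-\lambda p_v}\\
&=e^{-\lambda(p_u+p_v)}.
\end{align*}
The whole product is at most $e^{-\lambda}=q$, which proves the bound in (a).

For (b), the cop constructs the closed walk of length $2n$ and follows it from a uniformly random one of its $2n$ positions. To analyze this, mark the positions independently, marking a position at vertex $v$ with probability $p_v$. By (a), some position is marked with probability at least $1-\omega$. In that event, the first $t$ positions that she uses include a marked one with probability at least $t/(2n)$. So the probability of capture is at least $(1-\omega)t/(2n)$.
\end{proof}

\section{Strategies for the Gambler}\label{gam}

To bound $Q(G,t)$ from below, it suffices to give a random choice of $p$ that does well on average against every fixed walk.

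\begin{lem}\label{cut}
Let $S\subseteq V(G)$, let $m=n-|S|\geq2$, and let $c=\comp(G-S)$. Define
\[
F(u)=\exp\Big(-\frac{t+1-(1-u)c}{m-1}\Big).
\]
Then $Q(G,t)\geq\min(u_0,F(u_0))$ for every $u_0\in[0,1]$.
\end{lem}

\begin{proof}
Fix a walk of $t$ turns, and let $u$ be the fraction of components of $G-S$ that it misses. A gambler who sits at a vertex of a uniformly random component evades with probability at least $u$. The walk spends at least $(1-u)c-1$ turns in $S$. Since $1-1/m\geq e^{-1/(m-1)}$, the gambler who is uniform on $V(G)\setminus S$ evades with probability at least $F(u)$.

Let $b=-F'(u_0)>0$, and choose between these two gamblers with odds $b:1$. By convexity $F(u)\geq F(u_0)-b(u-u_0)$, so the probability of evasion is at least
\[
\frac{bu+F(u)}{b+1}\geq\frac{bu_0+F(u_0)}{b+1}\geq\min(u_0,F(u_0)).\qedhere
\]
\end{proof}

For the star, let $S$ consist of the center and let $u_0=q$. By \eqref{par},
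\[
-\ln F(q)=\frac{\lambda n+2-q}{n-2}\leq\lambda+\frac{2x+2}{n-2}.
\]
This completes the proof of Theorem \ref{main}(a). For short deadlines we use a different tree.

\begin{proof}[Proof of sharpness in Theorem \ref{main}(b)]
The uniform gambler is caught with probability at most $t/n$ on any graph, so we may assume that $t$ is large. Let
\[
\alpha=\frac{1-2\omega-\omega^2}{\omega}>0,\quad d=\ceil{\sqrt t},\quad h=\Big\lceil\frac{\alpha(d-1)}2\Big\rceil,\quad N=\Big\lfloor\frac{n-1}{h+d}\Big\rfloor.
\]
A \emph{broom} is a path on $h$ vertices with $d$ leaves, called \emph{ends}, attached to its last vertex. Join the first vertices of $N$ brooms to a new center, and attach any remaining vertices directly to the center.

The gambler picks a uniformly random broom. With odds $\omega:1$, he either sits at a uniformly random end of that broom or uses the uniform distribution on its ends.

Fix a walk of $t$ turns. Suppose that it visits $a_i$ distinct ends of broom $i$ and spends $b_i$ turns at them. Consider the first visit to each end, other than the earliest end visited. It is immediately preceded by a run of turns away from the ends. This run has length at least $1$, and at least $2h+1$ if no end of the same broom was visited before. The runs are disjoint, so
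\begin{equation}\label{budget}
\sum_{i:\,a_i>0}(2h+a_i+b_i)\leq t+2h+1.
\end{equation}

Since $e^{-(1+\omega)}=\omega$, the tangent line at $z=1+\omega$ gives $1-e^{-z}\leq\omega(\alpha+z)$. Given that the gambler picks broom $i$, the probability of capture is zero if $a_i=0$, and otherwise it is at most
\[
\frac{1}{1+\omega}\Big(\frac{\omega a_i}{d}+1-e^{-b_i/(d-1)}\Big)\leq\frac{\omega}{1+\omega}\cdot\frac{2h+a_i+b_i}{d-1}.
\]
By \eqref{budget}, the probability of capture is at most
\[
\frac{\omega}{1+\omega}\cdot\frac{t+2h+1}{N(d-1)}.
\]
Finally $h=O(\sqrt t)$ and $1+\alpha/2=(1-\omega^2)/(2\omega)$. Using $t\leq2n$, we obtain $N(d-1)=(1+O(t^{-1/2}))\,2\omega n/(1-\omega^2)$, and the bound follows.
\end{proof}

\section{Individual Graphs}\label{ind}

From now on, ``with high probability'' means with probability tending to $1$ as $n\to\infty$.

\begin{proof}[Proof of Theorem \ref{each}(a)]
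Suppose that $S$ is a vertex cover of size $o(n)$. In Lemma \ref{cut} we have $m=c=n-o(n)$, so $F(q)\to q$. Together with Theorem \ref{main}(a), this gives $Q(G_n,\ceil{xn})\to q$.

If there are no such covers, then for some $\epsilon>0$ and infinitely many $n$, the graph $G_n$ has a matching with at least $\epsilon n$ edges. Extend it to a rooted spanning tree. Let $\delta=\min(x-2,1-3\omega)>0$ and $x'=x+\delta\epsilon/4$, and let $q'<q$ and $\lambda'$ be the parameters \eqref{par} for $x'$.

Give all vertices independent variables $K_v$ with mean $\lambda'$, with $\Pr(K_v=0)=q'$, and with values in $\{0,k,k+1\}$, where $k=\floor{\lambda'/(1-q')}\geq1$. Keep the root, the vertices with $K_v>0$, and their ancestors. The cop performs a depth first search of the kept tree, pausing only as needed to spend at least $K_v$ turns at each $v$. By Lemma \ref{bal} and independence, the complete search fails with probability at most $q'$.

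Up to an additive constant, the length of the search is at most the sum of the following charges. A vertex with a kept child is charged $\max(K_v,2)$, and any other vertex is charged $K_v+\one_{K_v>0}$. The second expression has mean $x'$. The first has mean $2$ if $k=1$ and $\lambda'+2q'=x'-(1-3q')$ if $k\geq2$, so its mean is at most $x'-\delta$.

Reveal the variables with children before parents. The charges minus their conditional means are bounded martingale differences, so by Chebyshev's inequality their sum is at most $n^{2/3}$ with high probability. Also with high probability, at least $\epsilon n/2$ edges of the matching have $K_v>0$ at their lower end, so at least $\epsilon n/2$ vertices have a kept child. The length is then at most $x'n-\delta\epsilon n/2+o(n)<xn$. Hence $Q(G_n,\ceil{xn})\leq q'+o(1)$ for these $n$.
\end{proof}

For part (b) we use the following extension of a theorem of Win \cite{W}.

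\begin{lem}[Enomoto, Ohnishi, and Ota \cite{EOO}]\label{eoo}
Let $k\geq2$ and $b\geq0$ be integers. If $G$ is connected and $\comp(G-S)\leq(k-2)|S|+b+2$ for all $S\subseteq V(G)$, then $G$ has a spanning tree $T$ with $\sum_v\max(\deg_T(v)-k,0)\leq b$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{each}(b)]
For any $y>0$ we have $1\leq\sigma_y(G)\leq n$. A set $S$ attaining $\sigma_y(G)$ satisfies $y|S|\leq\comp(G-S)\leq n-|S|$, so $|S|\leq n/(y+1)$.

Let $\sigma=\sigma_x(G)$, and apply Lemma \ref{cut} to a set $S$ attaining it, with $u_0=e^{1-x}\geq e^{-x+\sigma/n}$. Here $m\geq2n/3\geq2$, so $m-1\geq n/3$ and $c/(m-1)\leq2$. Therefore
\[
-\ln F(u_0)=x+\frac{x+1-\sigma+u_0c}{m-1}\leq x-\frac\sigma n+\frac{3(x+1)}n+2e^{1-x}.
\]
This proves the lower bound on $\ln Q(G,t)$.

If $x<6$, then the upper bound follows from $Q(G,t)\leq e^{1-x}$. Otherwise let $k=\floor x-1$ and $b=\sigma_{k-2}(G)$. Take a depth first search of the tree from Lemma \ref{eoo}, and add pauses so that each vertex receives at least $k$ turns. This takes at most $kn+b\leq t$ turns. Distribute $t-kn-b$ further pauses among the vertices as evenly as possible, in uniformly random order. By Lemma \ref{na} and \eqref{two}, the probability of evasion is at most $e^{-x+b/n}$. A set attaining $b$ has size at most $n/(k-1)$, and $x-(k-2)<4$. So $b/n\leq\sigma/n+4/(k-1)$.
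\end{proof}

\section{Pursuit Without a Deadline}\label{nodead}

Without a deadline the cop must keep returning to every leaf. Short stays waste turns on travel, while long stays leave the visits unbalanced. Theorem \ref{tail} finds the best compromise.

Let $V$ be uniform on $[-1/2,1/2]$. Then $\Lambda(z)=\ln\E e^{zV}$, and $0\leq\Lambda(z)\leq z/2$ for $z\geq0$. Let $z_*\in(0,4)$ attain the maximum in the definition of $\gamma$, and define
\[
\kappa=\frac{4-z_*}{\gamma},\qquad \mu=\gamma-\frac2\kappa.
\]

\begin{lem}\label{saddle}
We have $\mu\geq0$. For each $\eta>0$ and all sufficiently large $y$, the following holds for all $\theta\geq0$, where $\rho=1-e^{-\theta}$:
\[
\Lambda(\kappa\theta y)\leq(\theta-\rho)y^2+(\mu+\eta)\rho y.
\]
\end{lem}

\begin{proof}
With $w=z/2$ we have $4\Lambda'''(z)=\cosh w/\sinh^3w-1/w^3$. This is negative for $z>0$ by the classical inequality $\cosh w<(\sinh w/w)^3$. So $A(z)=\Lambda(z)/z=\int_0^1\Lambda'(zs)\,ds$ is concave.

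The definitions give $A(z_*)=(4-z_*)/(2\kappa^2)$. Since $z_*$ maximizes $(4-z)A(z)$, we also have $A'(z_*)=1/(2\kappa^2)$. The tangent line at $z_*$ now gives $A(z)\leq(4-2z_*+z)/(2\kappa^2)$. As $\mu=(2-z_*)/\kappa$, this says that
\begin{equation}\label{quad}
\Lambda(\kappa u)\leq u^2/2+\mu u\qquad(u\geq0).
\end{equation}
Letting $u\to0$ shows that $\mu\geq0$.

We use the bounds $\theta^2/2-\theta^3/6\leq\theta-\rho\leq\theta^2/2$ and assume that $y\geq2\kappa$. If $\theta y\leq2\kappa$, then \eqref{quad} gives
\[
\Lambda(\kappa\theta y)\leq(\theta-\rho)y^2+\mu\rho y+\theta^3y^2/6+\mu\theta^2y/2.
\]
The last two terms are $O(\theta)$ and $\rho\geq\theta/2$, so their sum is at most $\eta\rho y$ for large $y$.

Now suppose that $\theta y>2\kappa$. The function $1-\rho/\theta$ is increasing in $\theta$ and is at least $\theta/3$ for $\theta\leq1$, so $1-\rho/\theta\geq2\kappa/(3y)$. Hence $(\theta-\rho)y^2\geq2\kappa\theta y/3\geq\Lambda(\kappa\theta y)$.
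\end{proof}

\begin{proof}[Proof that every $c>\gamma$ is achievable]
Fix a small $\eta>0$ and let $M=\ceil{\eta^{-2}}\geq2$. Root a spanning tree $T$ at the cop's starting vertex. The \emph{core} consists of the root and all vertices whose subtrees have more than $M$ vertices. It is a tree with at most $n/M+1$ leaves. The components that remain after deleting the core are called \emph{branches}, and each has at most $M$ vertices.

For each branch $C$ with $g$ vertices, independently choose a uniformly random translate of the grid $\frac{\kappa}{2g}\mathbb{Z}$. For $v\in C$, let $r_v(y)$ be the point of this grid nearest to $y$, breaking ties upward. Then $r_v(y)$ has the distribution of $y+\kappa V/(2g)$. For $v$ in the core, let $r_v(y)=y$.

The cop makes passes $i=0,1,2,\ldots$. The \emph{target} of $v$ in pass $i$ is $\ceil{r_v(y_i)^2}$, where $y_i=y_0+i\eta$, and all targets are zero before pass $0$. We choose the constant $y_0$ so large that every change in a target is an increase of at least $M$.

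Each pass is a depth first search of the core, with pauses and detours. At a core vertex whose target has increased by $\Delta$, the cop pauses only as needed to spend at least $\Delta$ turns there. She makes a detour into each branch whose target has increased. If the increase is $\Delta$, then she searches the branch depth first, spends exactly $\Delta$ turns at each of its vertices, and uses one more turn to step back to the core. This is possible because vertices in branches have degree at most $M$ in $T$. After each pass, every vertex has received at least its target number of turns.

We first bound the time needed to finish pass $i$. Write $y=y_i$. In the next estimates, $O(1)$ may depend on $\eta$ but not on $n$ or $i$.

For fixed $i$, the sum of the targets is a constant plus a sum of independent bounded terms, one for each branch. Its mean is $n(y^2+O(1))$, so it is at most $n(y^2+O(1))$ with high probability. A branch with $g$ vertices has received at most $2gy/\kappa+2$ detours, so the return steps take at most $n(2y/\kappa+2)$ turns. In each pass, the remaining turns number at most
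\[
\sum_{v\text{ in the core}}\max(\deg_{\mathrm{core}}(v)-2,0)\leq n/M+1.
\]
Since $i/M\leq\eta y$, with high probability pass $i$ ends within $n(y^2+(2/\kappa+\eta)y+O(1))$ turns.

Given a large $x$, take the largest $i$ for which $y=y_i$ satisfies $y^2+(2/\kappa+2\eta)y\leq x$. With high probability pass $i$ ends within $xn$ turns. By maximality,
\[
x-(2/\kappa+5\eta)\sqrt x\leq y^2\leq x.
\]

Next we bound the probability of evading passes $0,\ldots,i$. Consider a branch $C$ with $g$ vertices, and let $\rho$ be the average of $p_v$ over $C$. If $\rho=1$, then capture is certain. Otherwise write $\rho=1-e^{-\theta}$, so that $\prod_{v\in C}(1-p_v)\leq e^{-g\theta}$. The common target on $C$ is at least $(y+\kappa V/(2g))^2\geq y^2+\kappa yV/g$. The expected factor that $C$ contributes to the probability of evasion is therefore at most
\[
\exp\big(-g\theta y^2+\Lambda(\kappa\theta y)\big)\leq\exp\big(g\rho\,(-y^2+(\mu+\eta)y)\big).
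\]
Here we used Lemma \ref{saddle} together with $\Lambda\leq g\Lambda$. A core vertex $v$ contributes at most $e^{-p_vy^2}$. By independence, the probability of no capture within $xn$ turns is at most
\[
e^{-y^2+(\mu+\eta)y}+o(1)\leq e^{-x+(\gamma+6\eta)\sqrt x}+o(1),
\]
uniformly in $p$. Taking $6\eta\leq c-\gamma$ completes the proof.
\end{proof}

For the converse, we show that a cop who seldom enters a leaf cannot keep her number of visits to it concentrated.

\begin{lem}\label{dens}
If a bounded random variable $Y$ has a density bounded by $B$, then $\ln\E e^{\theta Y}\geq\theta\,\E Y+\Lambda(\theta/B)$ for $\theta>0$.
\end{lem}

\begin{proof}
The quantile function of $Y$ increases at rate at least $1/B$. So $Y$ has the distribution of $V/B+\phi(V)$ for a nondecreasing $\phi$ with $\E\phi(V)=\E Y$. Nondecreasing functions of $V$ are nonnegatively correlated, so $\E e^{\theta Y}\geq\E e^{\theta V/B}\,\E e^{\theta\phi(V)}$. Now apply Jensen's inequality to the second factor.
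\end{proof}

\begin{proof}[Proof that no $c<\gamma$ is achievable for the stars]
Suppose that some $c<\gamma$ is achievable, and fix the corresponding strategies. Let $v$ be a uniformly random leaf, independent of the cop's walk. Among the first $\floor{xn}$ turns, let $K(x)$ count the turns at $v$, and let $J(x)$ count the maximal runs of such turns. Put $Y(x)=x-K(x)$. Below, $o(1)$ refers to $n\to\infty$.

Each run at a leaf is preceded by a turn at the center, unless it starts on turn $1$. So $(n-1)(\E K(x)+\E J(x))\leq xn+1$, and
\begin{equation}\label{mean}
\E Y(x)\geq\E J(x)-o(1).
\end{equation}
By Jensen's inequality, the gambler who is uniform on the leaves evades with probability at least $e^{-\E K(x)}-o(1)$. Thus for $x\geq x_0$ we have $\E Y(x)\leq c\sqrt x+o(1)$, and hence $\E J(x)\leq c\sqrt x+o(1)$.

Now fix an integer $r\geq2$ and define $\theta$ by $e^{-\theta}=1-1/r$. Let the gambler choose $r$ independent uniformly random leaves and put probability $1/r$ on each. They are distinct with high probability. By Jensen's inequality he evades with probability at least $(\E e^{-\theta K(x)})^r-o(1)$. Since $\theta-\theta^2/2\leq1/r\leq\theta$, it follows for $x\geq x_0$ that
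\begin{equation}\label{mgf}
\limsup_{n\to\infty}\E e^{\theta Y(x)}\leq\exp\Big(\theta x+\frac{-x+c\sqrt x}{r}\Big)\leq\exp\big(\theta^2x/2+c\theta\sqrt x\big).
\end{equation}

Fix $0<\delta<(\gamma-c)/7$ and a large $a_0\geq x_0$, and let $a_i=(1+\delta)^ia_0$. Pass to a subsequence of $n$ along which each $\E J(a_i)/\sqrt{a_i}$ has a limit $d_i$. All $d_i$ lie in $[0,1]$, so $d_{i+1}\leq d_i+\delta^2$ for some $i$. Write $a=a_i$, $b=a_{i+1}$, $d=d_i$, and $j=d/2+2\delta$. Note that $2\delta\leq j\leq1$. If $a_0$ is large enough in terms of $\delta$, then
\begin{equation}\label{rate}
\lim_{n\to\infty}\frac{\E J(b)-\E J(a)+1}{b-a}\leq\frac{(1+\delta/2)(d+\delta^2)-d}{\delta\sqrt a}+\frac1{\delta a}<\frac j{\sqrt a}.
\end{equation}

Choose $\xi$ independently and uniformly from $[a,b]$, and condition on the event that the cop is not at $v$ on turn $\floor{\xi n}$. This event has probability at least $1-1/(n-1)$. For a fixed walk and leaf, the allowed values of $\xi$ form at most $J(b)-J(a)+1$ intervals, and $Y$ has slope $1$ on each. By \eqref{rate}, the conditional density of $Y(\xi)$ is at most $j/\sqrt a$ for large $n$. By \eqref{mean} and $Y(\xi)\leq b$, its conditional mean is at least $d\sqrt a-o(1)$.

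We bound $\E e^{\theta Y(\xi)}$ from below by Lemma \ref{dens}. We bound it from above by averaging \eqref{mgf} over $[a,b]$, which is valid by Fatou's lemma because $e^{\theta Y(x)}\leq e^{\theta b}$. With $u=\theta\sqrt a$, the result is
\[
ud+\Lambda(u/j)\leq(1+\delta)(u^2/2+cu).
\]
By taking $a_0$ large, we can choose $r$ so that $z=u/j$ is as close to $z_*$ as we wish. In particular $z<4$ and $u<4$. Divide by $u$ and substitute $d=2j-4\delta$ to obtain
\[
\Big(2-\frac z2\Big)j+\frac{\Lambda(z)}{zj}\leq c+4\delta+\delta\Big(\frac u2+c\Big)\leq c+7\delta.
\]
By the AM--GM inequality the left side is at least $\sqrt{(8-2z)\Lambda(z)/z}$, which is arbitrarily close to $\gamma$. This contradicts $c+7\delta<\gamma$.
\end{proof}

\section{Comments}

The change at $x=2$ in Theorem \ref{main} occurs when the average cost of a leaf equals the two turns needed to cross an edge and return. Below this value the star is not extremal. On the star, independent Poisson stays give a probability of evasion of at most $W(e^{1-x})+o(1)$ for every fixed $x>0$. The function $1-W(e^{1-x})$ is strictly concave and vanishes at $0$, so it exceeds $(1-\omega)x/2$ for $0<x<2$.

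An anti-incursion program may not know when an incursion begins. If the cop repeats her closed walk forever from a uniformly random position, then the bounds of Theorem \ref{main} hold in every fixed window of $t$ consecutive turns. A single patrol of period $2n$ gives the bound in part (b) for all $t\leq2n$ at once.

The search of length $2n$ also gives a bound on the expected capture time. Add one turn so that it starts and ends at the same fixed internal vertex. Then repeat it with fresh random choices and a random direction, as in \cite{KW, G}. The expected capture time is at most $(n+1)+(2n+1)\omega/(1-\omega)<1.772n+2$. We have not tried to optimize this bound.

We leave open the worst case for $t<2n$ when the cop must announce her starting vertex, as she does in \cite{GQST}. On a graph of radius $R\leq t$, she can start at a center and walk to her random position first, which gives a probability of capture of at least $(1-\omega)(t-R)/(2n)$. The trees in Section \ref{gam} have radius $O(\sqrt t)$, so Theorem \ref{main}(b) remains asymptotically sharp for graphs of radius $o(t)$. For larger radius the answer must change, since the gambler can sit out of reach when $t<R$.

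\begin{thebibliography}{99}
\bibitem{AMP} S. Alpern, A. Morton, and K. Papadaki, Patrolling games, Oper. Res. 59 (2011), 1246--1257.
\bibitem{EOO} H. Enomoto, Y. Ohnishi, and K. Ota, Spanning trees with bounded total excess, Ars Combin. 102 (2011), 289--295.
\bibitem{G} J. Geneson, An anti-incursion algorithm for unknown probabilistic adversaries on connected graphs, arXiv:1701.01599.
\bibitem{GQST} J. Geneson, C. J. Quines, E. Slettnes, and S.-F. Tsai, Expected capture time and throttling number for cop versus gambler, arXiv:1902.05860.
\bibitem{JP} K. Joag-Dev and F. Proschan, Negative association of random variables with applications, Ann. Statist. 11 (1983), 286--295.
\bibitem{KW} N. Komarov and P. Winkler, Cop vs. Gambler, Discrete Math. 339 (2016), 1677--1681.
\bibitem{L} K. Y. Lin, Optimal patrol of a perimeter, arXiv:1905.03600.
\bibitem{NW} R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, Discrete Math. 43 (1983), 235--239.
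\bibitem{QSTG} C. J. Quines, E. Slettnes, S.-F. Tsai, and J. Geneson, Variations of the cop and robber game on graphs, arXiv:1710.11352.
\bibitem{W} S. Win, On a connection between the existence of $k$-trees and the toughness of a graph, Graphs Combin. 5 (1989), 201--205.
\end{thebibliography}

\end{document}
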